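# EXBO: EXact Bilevel Bayesian Optimization and Its $T^{3/4}$ Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In bilevel optimization, an upper-level decision is worth what it earns at the exact lower-level solution. Existing guarantees for general blackbox problems score it at an approximate solution instead, and the two values can be far apart. The exact value is discontinuous, and in the worst case it cannot be optimized from noisy queries. We show that it can be optimized under Gaussian process priors, and we determine the cost. We present EXact Bilevel Bayesian Optimization (EXBO), which maximizes a certified value plus a variance bonus. With a nonconvex lower level and blackbox lower-level constraints, EXBO has Bayesian cumulative regret $\tilde O(\min\{T^{3/4}\gamma_T,\,T^{4/5}\gamma_T^{1/5}\})$, where $\gamma_T$ is the maximum information gain. Its pure exploration version has simple regret $\tilde O((\gamma_T/T)^{1/4})$. No uniqueness, growth condition or constraint qualification is assumed. For the Squared Exponential kernel with at least one lower-level constraint, we prove matching lower bounds in every dimension, so the optimal regret is $\tilde\Theta(T^{3/4})$. The main tool is a square-root stability theorem for random bilevel problems, proved by rotating the two levels into each other. For this kernel we also obtain sublinear regret with blackbox upper-level constraints.

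## 1 Introduction

A provider who sets a price $\mathbf x$ does not get to choose the demand $\mathbf z$. Consumers choose it by solving their own problem, and the provider earns $F(\mathbf x,\mathbf z^*(\mathbf x))$. When the objectives and constraints are expensive, noisy blackboxes, the basic question is how many queries it takes to make this quantity nearly optimal.

BILBO (Chew et al., 2025) models every function in such a problem by a Gaussian process (GP) and optimizes both levels at once. Its regret is small when a pair $(\mathbf x,\mathbf z)$ has a high upper-level value and $\mathbf z$ is nearly feasible and nearly optimal at the lower level. This does not make $\mathbf x$ a good decision. Take $z\in\{0,1\}$, lower-level objective $z(x-\theta)$ and upper-level objective $2z-x$. For $x$ slightly below $\theta$, the pair $(x,1)$ has almost no regret. Yet the true response is $z=0$, and the upper level loses about $2$. With constraints, a nearly feasible response can be arbitrarily misleading (Beck et al., 2023).

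In the worst case, no amount of data removes this difficulty. Bai et al. (2021) show that for every algorithm and sample size, some problem with two actions per level forces a constant error. Guarantees at the exact response have therefore relied on structure such as lower-level strong convexity. Sample paths of a GP are typically multimodal and have no such structure.

**Contributions.** We show that the GP prior can take the place of these structural assumptions.

- **Stability (Theorem 4.7).** Requiring a decision to withstand errors of size $\epsilon$ in all lower-level functions costs $\tilde O(\sqrt\epsilon)$ in expected value. Moreover, the robust decisions make up most of the near-optimal ones, as measured by any bounded monotone set function.
- **Algorithm (Theorems 4.11 and 4.12).** EXBO has sublinear regret at the exact response for the commonly used kernels. To our knowledge, this is the first such rate for general nonconvex blackbox lower levels.
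- **Optimality (Theorem 5.1).** For the Squared Exponential (SE) kernel with lower-level constraints, the optimal cumulative regret is $\tilde\Theta(T^{3/4})$. Expected simple regret $\Delta$ takes $\tilde\Theta(\Delta^{-4})$ queries, whereas $\tilde O(\Delta^{-2})$ suffice for a single level.
- **Upper-level constraints (Theorem 6.1).** For the SE kernel with blackbox constraints at both levels, the simple regret is at most $T^{-1/6+o(1)}$.

Appendix A lists the notation, and Appendix C contains the proofs.

## 2 Related Work

**Bilevel Bayesian optimization.** Nested methods run a lower-level solver for each upper-level query (Kieffer et al., 2017). Their regret analyses need control of the bias that the solver induces at the upper level (Fu et al., 2024; Baumann et al., 2026). Ekmekcioglu et al. (2024) and Kanayama et al. (2025) design acquisition functions for two blackbox levels.

The closest work is Chew et al. (2025), from which we take the query model and the use of trusted sets. Their $\tilde O(\sqrt{T\gamma_T})$ bound concerns the relaxed regret described above. Its proof also compares against an estimated response that may be infeasible. Appendix B.2 shows that the bound can fail for this reason when there are lower-level constraints.

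**Learning Stackelberg equilibria.** Bai et al. (2021) learn finite games up to an additive gap between the exact value and the value against $\epsilon$-optimal responses. This gap can be constant. For mixed commitments in matrix games, Gan et al. (2023) bound it using an inducibility margin. Our stability theorem bounds the gap on average without a margin assumption, on finite or continuous domains. Sessa et al. (2020) assume that the response map has bounded kernel norm, which rules out jumps for continuous kernels.

**Comparison to other techniques.** Perturbing the lower-level objective by a multiple of the upper-level objective is a classical regularization (Molodtsov, 1976), and it underlies penalty methods (Kwon et al., 2024). We observe that a GP prior is nearly invariant under this perturbation, and under an analogous one for the constraints. The resulting argument is in the spirit of isolation lemmas in smoothed analysis (Beier and Vöcking, 2006).

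Certifying feasibility by lower confidence bounds comes from safe Bayesian optimization (Sui et al., 2015). Trading value against squared uncertainty follows information-directed sampling (Russo and Van Roy, 2018) and Foster et al. (2021). Lemma 4.10 adapts the design argument of Kiefer and Wolfowitz (1960).

## 3 Preliminaries

**Bilevel optimization.** Let $\mathcal X$ and $\mathcal Z$ be compact subsets of Euclidean spaces, possibly finite, of total dimension $d$. The upper level has objective $F$ and a finite set of constraints $\mathcal C_{\rm up}$. The lower level has objective $f$ and a finite set of constraints $\mathcal C_{\rm lo}$. All are functions on $\mathcal X\times\mathcal Z$. Write $\mathcal L\triangleq\{f\}\cup\mathcal C_{\rm lo}$, $n\triangleq|\mathcal L|$ and $\mathcal F\triangleq\{F\}\cup\mathcal L\cup\mathcal C_{\rm up}$. The exact responses and the optimal value are

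$$\mathcal P(\mathbf x)\triangleq\arg\max_{\mathbf z}\{f(\mathbf x,\mathbf z)\mid c(\mathbf x,\mathbf z)\ge0\ \ \forall c\in\mathcal C_{\rm lo}\},$$

$$V\triangleq\sup\{F(\mathbf x,\mathbf z)\mid \mathbf z\in\mathcal P(\mathbf x),\ C(\mathbf x,\mathbf z)\ge0\ \ \forall C\in\mathcal C_{\rm up}\}.$$

At step $t\le T$, the learner picks $(\mathbf x_t,\mathbf z_t)$ and one function $h_t\in\mathcal F$. It observes $h_t(\mathbf x_t,\mathbf z_t)$ with independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$.

**Gaussian process.** The functions $h\in\mathcal F$ are independent GPs with continuous paths, known means $m_h$ and known kernels $k_h\le1$. We take $m_F=0$, and the other means are arbitrary continuous functions. Let $\mathcal H_h$ be the reproducing kernel Hilbert space (RKHS) of $k_h$.

**Assumption 3.1.** There are $N_0\ge1$, $p\ge0$, $a\in(0,1]$ and $B\ge1$ such that:

1. In the canonical metric of each $k_h$, the domain is covered by $N_0u^{-p}$ balls of radius $u$, for all $u\in(0,1]$.
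2. For each $h\in\mathcal L$, the kernel $k_h-a^2k_F$ is positive semidefinite.
3. For each $c\in\mathcal C_{\rm lo}$, some $g_c\in\mathcal H_c$ has $\|g_c-1\|_\infty\le1/T$ and $\|g_c\|_{\mathcal H_c}\le B$.

If all functions share an SE or Matérn kernel, the assumption holds with $a=1$ and $B$ at most polylogarithmic in $T$ (Appendix B.1). The notation $\tilde O$ hides powers of $B$ and $\log T$, and constants that do not depend on $T$.

Let $\mu_{h,t}$ and $\sigma_{h,t}$ be the posterior mean and standard deviation after $t$ steps. Let $\gamma_T$ be the maximum information gain of $T$ queries, which is at most the sum of the gains for the individual functions. Every query sequence satisfies (Srinivas et al., 2010, Lemmas 5.3 and 5.4)

$$\sum_{t=1}^T\sigma^2_{h_t,t-1}(\mathbf x_t,\mathbf z_t)\le C_1\gamma_T,\qquad C_1\triangleq 2/\log(1+\sigma^{-2}).\tag{3.1}$$

Set $G\triangleq1+(2+C_1)\gamma_T$. For SE kernels, $\gamma_T=O(\log^{d+1}T)$. For Matérn kernels with $\nu>1/2$, $\gamma_T=\tilde O(T^{d/(2\nu+d)})$ (Vakili et al., 2021).

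**Regrets.** Let $\Phi(\mathbf x)\triangleq\min_{\mathbf z\in\mathcal P(\mathbf x)}F(\mathbf x,\mathbf z)$. We set $\Phi(\mathbf x)=-\infty$ if $\mathcal P(\mathbf x)$ is empty or contains a point that violates an upper-level constraint. The exact regret and the cumulative regret are

$$r(\mathbf x)\triangleq\min\{1,V-\Phi(\mathbf x)\},\qquad R_T\triangleq\sum_{t=1}^Tr(\mathbf x_t),$$

with $r\equiv0$ if $V=-\infty$. The cap at $1$ gives infeasible decisions a finite cost. Ties are broken in favor of the benchmark and against the learner, so our upper bounds cover every tie-breaking rule.

The learner pays for the true response to $\mathbf x_t$, and $\mathbf z_t$ only determines what it measures. Expectations are over the prior and the noise.

## 4 Exact bilevel Bayesian optimization

EXBO computes, for each $\mathbf x$, a value that is guaranteed under every response consistent with the data. It explores through a bonus on this value. The analysis shows that certifiable decisions exist near the optimal value (Theorem 4.7), and that querying them reveals enough about the better decisions that cannot yet be certified (Lemma 4.10).

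**Definition 4.1 (Confidence bounds).** Let $\bar\sigma_{h,t}\triangleq(\sigma^2_{h,t-1}+1/T)^{1/2}$ and

$$u_{h,t}\triangleq\mu_{h,t-1}+\beta^{1/2}\bar\sigma_{h,t},\qquad l_{h,t}\triangleq\mu_{h,t-1}-\beta^{1/2}\bar\sigma_{h,t},$$

where $\beta\triangleq C_0(1+p)\log(2N_0|\mathcal F|T)\ge1$ for a large universal constant $C_0$. With $K\triangleq2\beta^{1/2}$, the width at $\mathbf x$ is

$$w_t(\mathbf x)\triangleq K\max_{h\in\mathcal F,\,\mathbf z\in\mathcal Z}\bar\sigma_{h,t}(\mathbf x,\mathbf z).$$

**Lemma 4.2.** *Let $\mathcal E$ be the event that $l_{h,t}\le h\le u_{h,t}$ everywhere, for all $h\in\mathcal F$ and $t\le T$. Then $\Pr(\mathcal E)\ge1-1/T$, and $\|F\|_\infty\le K$ on $\mathcal E$.*

The proof is in Appendix C.1. We write $\mathcal E_0\triangleq\mathcal E\cap\{V>-\infty\}$. On this event $|V|\le K$.

### 4.1 Trusted set of lower-level responses

A response may be discarded as suboptimal only if it loses to a point that is known to be feasible.

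**Definition 4.3 (Trusted responses and certified value).** Let

$$\mathcal S_t^-(\mathbf x)\triangleq\{\mathbf z\mid l_{c,t}(\mathbf x,\mathbf z)\ge0\ \ \forall c\in\mathcal C_{\rm lo}\},$$

$$\mathcal Q_t(\mathbf x)\triangleq\{\mathbf z'\mid u_{c,t}(\mathbf x,\mathbf z')\ge0\ \ \forall c\in\mathcal C_{\rm lo},\ \ u_{f,t}(\mathbf x,\mathbf z')\ge l_{f,t}(\mathbf x,\mathbf z)\ \ \forall\mathbf z\in\mathcal S^-_t(\mathbf x)\}.$$

If $\mathcal S^-_t(\mathbf x)\neq\emptyset$ and $l_{C,t}(\mathbf x,\cdot)\ge0$ on $\mathcal Q_t(\mathbf x)$ for all $C\in\mathcal C_{\rm up}$, the certified value is

$$L_t(\mathbf x)\triangleq\max\Big\{-2K,\ \min_{\mathbf z'\in\mathcal Q_t(\mathbf x)}l_{F,t}(\mathbf x,\mathbf z')\Big\}.$$

Otherwise $L_t(\mathbf x)\triangleq-2K$.

**Lemma 4.4.** *On $\mathcal E_0$, $r(\mathbf x)\le V-L_t(\mathbf x)$ for all $\mathbf x$ and $t\le T$.*

The proof is in Appendix C.2.

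### 4.2 Query selection

> **Algorithm 1: EXBO** (horizon $T$, exploration weight $\eta$)
>
> For $t=1,\dots,T$:
> 1. Choose $\mathbf x_t$ to maximize $L_t(\mathbf x)+\eta\,w_t(\mathbf x)^2$, up to an error of $1/T$.
> 2. Choose $(h_t,\mathbf z_t)$ to maximize $\sigma_{h,t-1}(\mathbf x_t,\mathbf z)$.
> 3. Query $h_t$ at $(\mathbf x_t,\mathbf z_t)$ and update its posterior.
>
> Return $\hat{\mathbf x}_T$, a maximizer of $L_T$ up to an error of $1/T$.

By $\eta=\infty$ we mean that step 1 maximizes $w_t$ exactly. On a grid, an iteration takes $O(|\mathcal F||\mathcal X||\mathcal Z|)$ operations beyond the GP update. For the rest of Section 4, $\mathcal C_{\rm up}=\emptyset$.

### 4.3 Stability of the bilevel problem

**Definition 4.5 (Decisions with a margin).** For a level $v$, a slack $\Delta>0$ and a margin $\epsilon\ge0$, let $\mathcal A(v,\Delta,\epsilon)$ be the set of $\mathbf x$ that have a witness $\mathbf z$ such that:

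- (a) $F(\mathbf x,\mathbf z)\ge v$, and $c(\mathbf x,\mathbf z)\ge\epsilon$ for all $c\in\mathcal C_{\rm lo}$.
- (b) Every $\mathbf z'$ with $F(\mathbf x,\mathbf z')<v-\Delta$ has $f(\mathbf x,\mathbf z')\le f(\mathbf x,\mathbf z)-\epsilon$, or has $c(\mathbf x,\mathbf z')\le-\epsilon$ for some $c\in\mathcal C_{\rm lo}$.

This set is compact. It grows when $v$ or $\epsilon$ decreases and when $\Delta$ increases. An exact response of value at least $v$ is a witness with margin $0$, so $\mathcal A(v,\Delta,0)\ne\emptyset$ for all $v<V$. A positive margin makes a decision certifiable.

**Lemma 4.6.** *On $\mathcal E$, if $\mathbf x\in\mathcal A(v,\Delta,\epsilon)$ and $w_t(\mathbf x)\le\epsilon/3$, then $L_t(\mathbf x)\ge v-\Delta-\epsilon$.*

The proof is in Appendix C.2. For a fixed problem, any positive margin may remove all good decisions. The next theorem shows that under the prior it removes very little. Call $\Gamma$ a *size function* if it is a nonnegative Borel function on the compact subsets of $\mathcal X$ that is nondecreasing under inclusion. Let

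$$\Lambda\triangleq600\sqrt n\,K^2B/a=\tilde O(1).$$

**Theorem 4.7 (Stability).** *Let $\Gamma\le1$ be a size function. If $\epsilon\ge1/T$ and $\sqrt{\Lambda\epsilon}\le\Delta\le K/2$, then*

$$\mathbb E\int_{-2K}^{2K}\Big[\Gamma(\mathcal A(v,\Delta,0))-\Gamma(\mathcal A(v,\Delta,\epsilon))\Big]\,dv\le\frac{\Lambda\epsilon}{\Delta}.$$

The proof is in Appendix C.3. The idea is to add $(4\epsilon/\Delta)(F-v+\Delta/2)$ to every lower-level function. Responses that are good for the upper level then become more attractive and more feasible, and bad ones become less so. Every decision with margin $0$ gains a margin at once.

The function $F$ is usually outside the RKHS, so this shift alone can make the law of the problem singular with respect to the prior. We therefore also subtract a small multiple of the lower-level functions from $F$. The combined map is a rotation, and it preserves the prior.

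**Corollary 4.8.** *Let $\Gamma\le M$ be a size function, with $M\ge1$. Call $(\Delta,\epsilon)$ $\Gamma$-stable if some $v\in[V-2\Delta,V-\Delta]$ satisfies*

$$\Gamma(\mathcal A(v,\Delta,0))-\Gamma(\mathcal A(v,\Delta,\epsilon))<1.$$

*For $\epsilon\ge1/T$ and $0<\Delta\le K/2$,*

$$\Pr\big(\mathcal E_0\text{ holds and }(\Delta,\epsilon)\text{ is not }\Gamma\text{-stable}\big)\le M\Lambda\epsilon/\Delta^2.$$

Take $\Gamma$ to be the indicator that a set is nonempty. The corollary then says that a margin $\epsilon$ costs $\tilde O(\sqrt\epsilon)$ in expected value.

### 4.4 Exploration through certified decisions

Exploring uniformly and then committing would now give regret of order $T^{4/5}$ for the SE kernel. To reach $T^{3/4}$, most of the learning must take place at decisions that are already nearly optimal. We apply stability to a size function that measures information.

Let $\psi(h,\mathbf x,\mathbf z)\triangleq k_h((\mathbf x,\mathbf z),\cdot)$, viewed as an element of $\bigoplus_h\mathcal H_h$.

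**Definition 4.9 (Information size).** Let $\Gamma_*(\emptyset)\triangleq0$. For nonempty $\mathcal A$, let

$$\Gamma_*(\mathcal A)\triangleq1+\sup_\pi\log\det(I+TM_\pi),\qquad M_\pi\triangleq\mathbb E_\pi[\psi\otimes\psi],$$

where $\pi$ ranges over finitely supported distributions on $\mathcal F\times\mathcal A\times\mathcal Z$.

**Lemma 4.10.** *$\Gamma_*$ is a size function, and $\Gamma_*\le G$. Suppose that $\mathcal R\subseteq\mathcal A$ are compact, $\mathcal A\ne\emptyset$ and $\Gamma_*(\mathcal A)-\Gamma_*(\mathcal R)<1$. Then $\mathcal R\ne\emptyset$, and for every query history,*

$$\max_{\mathcal A}w_t\le4\sqrt G\,\max_{\mathcal R}w_t.$$

The proof is in Appendix C.4. Because the conclusion holds for all histories at once, it applies to adaptively chosen queries.

### 4.5 Regret bound

**Theorem 4.11.** *Under Assumption 3.1 with $\mathcal C_{\rm up}=\emptyset$, EXBO with $1\le\eta\le T$ satisfies*

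$$\mathbb E R_T\le T\min\Big\{192\,G\Lambda^{2/3}\eta^{-1/3},\ 19\,\Lambda^{1/2}(K/\eta)^{1/4}\Big\}+\eta K^2G+2.$$

*Thus $\eta=T^{3/4}$ gives $\mathbb ER_T=\tilde O(T^{3/4}G)$, and $\eta=\max\{1,(T/G)^{4/5}\}$ gives $\mathbb ER_T=\tilde O(T^{4/5}G^{1/5})$.*

The first choice gives $\tilde O(T^{3/4})$ for the SE kernel. The second gives sublinear regret for Matérn kernels with $\nu>1/2$ in every dimension.

**Theorem 4.12.** *Under Assumption 3.1 with $\mathcal C_{\rm up}=\emptyset$, EXBO with $\eta=\infty$ satisfies*

$$\mathbb E\,r(\hat{\mathbf x}_T)\le14(\Lambda K)^{1/2}(G/T)^{1/4}+2/T.$$

Both theorems are proved in Appendix C.5. Neither bound depends on the lower-level prior means. They therefore hold for an arbitrary continuous lower-level problem after a GP perturbation.

## 5 Lower bound

**Theorem 5.1.** *Let $\mathcal X=[-1,1]^{d_{\mathcal X}}$ and $\mathcal Z=[-1,1]^{d_{\mathcal Z}}$ with $d_{\mathcal X},d_{\mathcal Z}\ge1$, and let $\mathcal C_{\rm lo}\neq\emptyset$. Suppose each function is a centered, unit-variance GP with an SE kernel or a Matérn kernel with $\nu>2$. There is $\kappa>0$ such that, for every $t\ge1$, every decision $\hat{\mathbf x}$ computed from at most $t$ adaptive queries satisfies*

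$$\mathbb E\,r(\hat{\mathbf x})\ge\kappa t^{-1/4}.$$

*This remains true if ties are broken in favor of the upper level. In particular, every algorithm has $\mathbb ER_T\ge\kappa T^{3/4}$.*

The proof is in Appendix C.6. Consider the constraint $x-\theta-z^2\ge0$. The lower level wants $z$ to be large. The upper level wants this region to be nonempty, but wants $z$ to be small. Choosing $x<\theta$ costs a constant, and choosing $x>\theta$ costs about $\sqrt{x-\theta}$. After $t$ queries, $\theta$ is known only to within about $t^{-1/2}$. This configuration survives small smooth perturbations, so it has positive prior probability.

**Corollary 5.2.** *In the setting of Theorem 5.1, with a common SE kernel and $\mathcal C_{\rm up}=\emptyset$, the optimal Bayesian cumulative regret is $\tilde\Theta(T^{3/4})$ and the optimal simple regret is $\tilde\Theta(T^{-1/4})$. EXBO attains them with $\eta=T^{3/4}$ and $\eta=\infty$, respectively.*

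## 6 Upper-level constraints

With upper-level constraints, Assumption 3.1 is not enough. Let $\mathcal X=[-1,1]$ and $\mathcal Z=\{-1,0,1\}$, and give $F$, $f$ and one upper-level constraint $C$ the kernel $(1+xx')(1+zz')/4$. With positive probability, $F\approx2z$, $C\approx1/2-z$ and $f\approx xz$.

The upper level then needs the response $z=0$. Since $f$ is affine in $z$, this response occurs at a single point $x_0$. The posterior of $x_0$ has no atoms, so the regret is linear even with favorable tie-breaking.

The SE kernel is rich enough to exclude this behavior.

**Theorem 6.1.** *Let all functions be centered GPs with a common unit-variance SE kernel, with any fixed number of constraints at each level. EXBO with $\eta=\infty$ satisfies*

$$\mathbb E\,r(\hat{\mathbf x}_T)\le T^{-1/6+o(1)}.$$

*Running it with horizon $\lceil T^{6/7}\rceil$ and then committing to its output gives $\mathbb ER_T\le T^{6/7+o(1)}$.*

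The proof is in Appendix C.7. Any violation of a constraint at the exact response, however small, counts as regret $1$.

## 7 Future Work

Our bounds match only for the SE kernel with lower-level constraints and no upper-level constraints. Three cases remain open:

- With constraints at both levels, the optimal simple regret for the SE kernel lies between $T^{-1/4}$ and $T^{-1/6+o(1)}$.
- Without lower-level constraints, our upper bounds hold but Theorem 5.1 does not apply. A faster rate may be possible.
- For Matérn kernels, the upper and lower exponents meet only as $\nu\to\infty$.

The results are averages under a known prior, and they count queries. We have not optimized constants, run experiments or addressed the cost of maximizing the acquisition function on continuous domains.

## 8 Conclusion

Under standard GP priors, a bilevel problem can be optimized at its exact lower-level response without convexity or constraint qualifications. The prior is nearly invariant under a small alignment of the two levels, which makes the problem stable at a square-root rate. EXBO turns this stability into a regret bound. For the SE kernel with lower-level constraints, its rate of $T^{3/4}$ is optimal up to logarithmic factors.

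## A Table of Notations

| Symbol | Meaning |
|---|---|
| $\mathcal L$, $n$ | Lower-level functions and their number |
| $\mathcal P(\mathbf x)$, $V$, $r(\mathbf x)$ | Exact responses, optimal value, exact regret |
| $\mathcal Q_t(\mathbf x)$, $L_t(\mathbf x)$, $w_t(\mathbf x)$ | Trusted responses, certified value, width |
| $\mathcal A(v,\Delta,\epsilon)$ | Decisions of level $v$, slack $\Delta$ and margin $\epsilon$ |
| $\mathcal E$, $\mathcal E_0$ | Confidence event, and its intersection with $\{V>-\infty\}$ |
| $K$ | $2\beta^{1/2}$ |
| $\Lambda$ | $600\sqrt nK^2B/a$ |
| $G$ | $1+(2+C_1)\gamma_T$ |

## B More preliminaries details

### B.1 Gaussian facts and common kernels

We use three standard facts (van der Vaart and van Zanten, 2008). Let $g\ne0$ be an element of the RKHS of a GP.

- **(G1)** Shifting the GP by $g$ changes its law by $\|g\|^2/2$ in Kullback–Leibler divergence, and hence by at most $\|g\|/2$ in total variation.
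- **(G2)** The GP is the sum of $\xi g$, with $\xi\sim\mathcal N(0,\|g\|^{-2})$, and an independent process.
- **(G3)** The support of a centered GP in a separable Banach space is the closure of its RKHS.

All events below are Borel or built from analytic sets, so they are measurable after completion. Approximate maximizers are selected universally measurably.

The canonical metrics of SE and Matérn kernels are Hölder continuous, which gives Assumption 3.1(1). A common kernel gives (2) with $a=1$. On a bounded domain, the Matérn RKHS contains the restriction of every smooth function, so (3) holds with $g_c=1$.

For the SE kernel, write $\mathbf w=(\mathbf x,\mathbf z)$. Rescale so that the length scale is $1$ and the domain lies in $[-\varrho,\varrho]^d$. The functions

$$e_\alpha(\mathbf w)\triangleq e^{-|\mathbf w|^2/2}\,\mathbf w^\alpha/\sqrt{\alpha!}\tag{B.1}$$

form an orthonormal basis of the RKHS on $\mathbb R^d$, and restriction to the domain does not increase norms. In one dimension, the function $e^{-w^2/2}\sum_{j\le N}(w^2/2)^j/j!$ is within $(\varrho^2/2)^{N+1}/(N+1)!$ of $1$. Its squared norm is $\sum_{j\le N}\binom{2j}j4^{-j}\le N+1$. Taking a product over coordinates with $N=O(\log T)$ gives (3) with $B=O(\log^{d/2}T)$.

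### B.2 Why the comparison point must be known to be feasible

Let $\mathcal X=\mathcal Z=\{0,1\}$. Let $f(x,z)=z$, $F(0,\cdot)=0$, $F(1,0)=1$ and $F(1,1)=-1$ be known, that is, have zero prior variance. Let the single lower-level constraint equal $1$ everywhere except that $c(1,1)\sim\mathcal N(0,1)$.

BILBO compares responses with the best *possibly* feasible one, so its trusted set is $\{(0,1),(1,1)\}$. It queries $(0,1)$ forever and never learns $c(1,1)$. With probability $1/2$ we have $c(1,1)<0$. The optimum is then $(1,0)$, and BILBO's own cumulative regret is $T$.

Hence Theorem 4.9 of Chew et al. (2025) does not hold as stated with lower-level constraints. The failing step is in their Lemma C.2, which needs the comparison point to be feasible.

## C Proofs

### C.1 Proof of Lemma 4.2

Fix $h$ and $t$, and condition on the history. The process $Y\triangleq(h-\mu_{h,t-1})/\bar\sigma_{h,t}$ is a centered GP with variance at most $1$.

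Let $\rho$ be the prior canonical metric. The increments of $h-\mu_{h,t-1}$ have standard deviation at most $\rho$. So $\bar\sigma_{h,t}$ is $1$-Lipschitz in $\rho$. Since $\bar\sigma_{h,t}\ge T^{-1/2}$, the increments of $Y$ have standard deviation at most $2\sqrt T\rho$.

Dudley's entropy bound and Assumption 3.1(1) give

$$\mathbb E\|Y\|_\infty=O\big(\sqrt{1+\log N_0+p\log(2T)}\big)$$

with a universal constant. The Borell–TIS inequality gives $\Pr(\|Y\|_\infty>\mathbb E\|Y\|_\infty+u)\le e^{-u^2/2}$. Take $u^2=2\log(|\mathcal F|T^2)$ and apply a union bound over $h$ and $t$.

At $t=1$, the bounds give $\|F\|_\infty\le\sqrt{2\beta}\le K$. ∎

### C.2 Proofs of Lemmas 4.4 and 4.6

We suppress the argument $\mathbf x$ of the functions.

*Lemma 4.4.* If $L_t(\mathbf x)=-2K$, then $V-L_t(\mathbf x)\ge K\ge1$.

Otherwise $\mathcal S_t^-(\mathbf x)$ is a nonempty set of feasible points, so $\mathcal P(\mathbf x)\ne\emptyset$. Each $\mathbf z^*\in\mathcal P(\mathbf x)$ has $u_{c,t}(\mathbf z^*)\ge0$ for all $c\in\mathcal C_{\rm lo}$. For all $\mathbf z\in\mathcal S_t^-(\mathbf x)$, it also has

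$$u_{f,t}(\mathbf z^*)\ge f(\mathbf z^*)\ge f(\mathbf z)\ge l_{f,t}(\mathbf z).$$

Thus $\mathcal P(\mathbf x)\subseteq\mathcal Q_t(\mathbf x)$. So every exact response satisfies the upper-level constraints, and $\Phi(\mathbf x)\ge L_t(\mathbf x)$. ∎

*Lemma 4.6.* Every confidence interval at $\mathbf x$ has length at most $\epsilon/3$, and $\epsilon>0$ because widths are positive. The witness $\mathbf z$ therefore lies in $\mathcal S^-_t(\mathbf x)$.

Each $\mathbf z'\in\mathcal Q_t(\mathbf x)$ has $c(\mathbf z')\ge-\epsilon/3$ for all $c$, and $f(\mathbf z')\ge f(\mathbf z)-2\epsilon/3$. Condition (b) then forces $F(\mathbf z')\ge v-\Delta$. Hence $l_{F,t}(\mathbf z')\ge v-\Delta-\epsilon$. ∎

### C.3 Proofs of Theorem 4.7 and Corollary 4.8

The conditions in Definition 4.5 are closed jointly in the functions, $v$, $\mathbf x$ and $\mathbf z$. So $\mathcal A(v,\Delta,\epsilon)$ is a compact set that depends measurably on the functions and on $v$. Let

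$$P_\epsilon(v)\triangleq\mathbb E\,\Gamma(\mathcal A(v,\Delta,\epsilon))\in[0,1].$$

Fix $v\in[-2K,2K]$, and put $v_0\triangleq v-\Delta/2$, so that $|v_0|\le3K$.

**Step 1: the rotation.** By Assumption 3.1(2), we may write each $h\in\mathcal L$ as $h=W_h+aU_h$. Here $U_h\sim\mathcal{GP}(0,k_F)$ and $W_h\sim\mathcal{GP}(m_h,k_h-a^2k_F)$ are independent of each other, across $h$, and of $F$. They have continuous versions by Assumption 3.1(1). Let $S\triangleq n^{-1/2}\sum_hU_h$, which has the law of $F$.

Put $s\triangleq4\epsilon/(a\Delta)$. Since $\epsilon\le\Delta^2/\Lambda$ and $\Delta\le K/2$, we have $\sqrt ns\le1$. Choose $\alpha\in[0,\pi/2]$ with $\sin\alpha=\sqrt ns$, and define

$$F'\triangleq F\cos\alpha-S\sin\alpha,\qquad U_h'\triangleq U_h+sF-n^{-1/2}(1-\cos\alpha)S.$$

This map rotates the pair $(F,S)$ by $\alpha$ and fixes the orthogonal complement. It is an orthogonal transformation of $n+1$ independent, identically distributed, centered GPs, so it preserves their joint law.

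Define a new problem with upper-level objective $F'$ and

$$f'\triangleq W_f+aU_f',\qquad c'\triangleq W_c+aU'_c-asv_0g_c.$$

By (G1), its law is within total variation

$$\tau\triangleq\tfrac32\sqrt n\,asKB=6\sqrt nKB\epsilon/\Delta$$

of the prior. Write $\mathcal A'$ for its sets from Definition 4.5.

**Step 2: error terms.** By Lemma 4.2, $\|F\|_\infty\le K$ and $\|S\|_\infty\le K$ with probability at least $1-2/T$. Work on this event. Since $1-\cos\alpha\le ns^2$,

$$\|F'-F\|_\infty\le\theta\triangleq2\sqrt nsK.$$

Moreover,

$$f'=f+\frac{4\epsilon}\Delta F+e_f,\qquad c'=c+\frac{4\epsilon}\Delta(F-v_0)+e_c,$$

where

$$\|e_h\|_\infty\le a\sqrt ns^2K+\frac{3asK}T=\frac{16\sqrt nK\epsilon^2}{a\Delta^2}+\frac{12K\epsilon}{\Delta T}\le\epsilon.$$

The last step uses $\Delta^2\ge\Lambda\epsilon$ and $\Delta\ge\sqrt{\Lambda/T}\ge24K/T$.

**Step 3: every decision gains a margin.** We claim that on this event

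$$\mathcal A(v,\Delta,0)\subseteq\mathcal A'(v-\theta,\Delta,\epsilon).$$

Let $\mathbf x$ belong to the left side, with witness $\mathbf z$. Then $F'(\mathbf z)\ge v-\theta$, and $c'(\mathbf z)\ge0+2\epsilon-\epsilon$ for all $c$. This is (a).

Now suppose $F'(\mathbf z')<v-\theta-\Delta$. Then $F(\mathbf z')<v-\Delta$, so one of two cases holds.

- If $f(\mathbf z')\le f(\mathbf z)$, then $f'(\mathbf z')-f'(\mathbf z)\le-4\epsilon+2\epsilon$.
- If $c(\mathbf z')\le0$ for some $c$, then $c'(\mathbf z')\le-2\epsilon+\epsilon$.

This is (b), and the claim follows.

**Step 4: integration.** Since $\Gamma$ is monotone, $P_0(v)\le P_\epsilon(v-\theta)+\tau+2/T$. The number $\theta$ does not depend on $v$. Shifting a $[0,1]$-valued function by $\theta$ changes its integral over an interval by at most $\theta$. Using $1/T\le K\epsilon/(2\Delta)$,

$$\int_{-2K}^{2K}(P_0-P_\epsilon)\,dv\le\theta+4K\Big(\tau+\frac2T\Big)\le\Big(\frac{8\sqrt nK}a+24\sqrt nK^2B+4K^2\Big)\frac\epsilon\Delta\le\frac{\Lambda\epsilon}\Delta.\qquad∎$$

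*Corollary 4.8.* The claim is trivial if $\Delta^2<\Lambda\epsilon$. Otherwise, on $\mathcal E_0$ the interval $[V-2\Delta,V-\Delta]$ lies in $[-2K,2K]$. The integrand in Theorem 4.7 is nonnegative. If the pair is not stable, the integral for $\Gamma/M$ is therefore at least $\Delta/M$. Apply Markov's inequality. ∎

### C.4 Proof of Lemma 4.10

Monotonicity is clear. Since $\psi$ is continuous, $\Gamma_*$ is lower semicontinuous in the Hausdorff metric, and hence Borel. Posterior variances have the form $\langle\psi,\Sigma_t\psi\rangle$, where

$$\Sigma_t\triangleq\Big(I+\sigma^{-2}\sum_{i<t}\psi_i\otimes\psi_i\Big)^{-1}\preceq I$$

and $\psi_i$ is the feature of the $i$th query.

**The bound on $\Gamma_*$.** Let $\Sigma$ be this operator after $T$ queries that each maximize the posterior variance. Variances only decrease, so (3.1) gives $\langle\psi,\Sigma\psi\rangle\le C_1\gamma_T/T$ for every feature $\psi$. For every $\pi$, monotonicity and concavity of $\log\det$ give

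$$\log\det(I+TM_\pi)\le\log\det(\Sigma^{-1}+TM_\pi)\le\log\det\Sigma^{-1}+T\operatorname{tr}(\Sigma M_\pi)\le(2+C_1)\gamma_T.$$

**The width comparison.** Since $\Gamma_*(\mathcal A)\ge1$, we have $\Gamma_*(\mathcal R)>0$, so $\mathcal R\ne\emptyset$. Choose $\pi$ within $1/2$ of the supremum for $\mathcal R$. Put $\lambda\triangleq1/(2G)$ and $N\triangleq I+(1-\lambda)TM_\pi$. By concavity,

$$\log\det N\ge(1-\lambda)\log\det(I+TM_\pi)\ge\Gamma_*(\mathcal R)-2.$$

Let $\psi$ be the feature of any point of $\mathcal F\times\mathcal A\times\mathcal Z$. Mixing this point into $\pi$ with weight $\lambda$ shows that

$$\log\det N+\log\big(1+\lambda T\langle\psi,N^{-1}\psi\rangle\big)\le\Gamma_*(\mathcal A)-1<\Gamma_*(\mathcal R).$$

Hence $\lambda T\langle\psi,N^{-1}\psi\rangle\le e^2-1<7$. It follows that

$$\psi\otimes\psi\preceq14G\,(I/T+M_\pi).$$

Conjugate by $\Sigma_t^{1/2}$ and take operator norms:

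$$\langle\psi,\Sigma_t\psi\rangle\le14G\big(1/T+\operatorname{tr}(\Sigma_tM_\pi)\big)\le14G\,K^{-2}\max_{\mathcal R}w_t^2.$$

Adding $1/T\le K^{-2}\max_{\mathcal R}w_t^2$ gives $\max_{\mathcal A}w_t^2\le15G\max_{\mathcal R}w_t^2$. ∎

### C.5 Proofs of Theorems 4.11 and 4.12

**Lemma C.1.** *Fix $t\le T$ and $\epsilon\ge1/T$, and let $\mathcal E_1\triangleq\mathcal E_0\cap\{\max_{\mathcal X}w_t\le\epsilon/3\}$. Then*

$$\mathbb E\big[\mathbf 1_{\mathcal E_1}\min\{1,V-\sup L_t\}\big]\le8\sqrt{\Lambda\epsilon}.$$

*Proof.* Let $\Gamma$ be the indicator of being nonempty. Let $\sqrt{\Lambda\epsilon}\le\Delta\le1/4$, so that $\epsilon\le\Delta$. If $(\Delta,\epsilon)$ is $\Gamma$-stable, then $\mathcal A(v,\Delta,\epsilon)\ne\emptyset$ for some $v\ge V-2\Delta$. On $\mathcal E_1$, Lemma 4.6 then gives $\sup L_t\ge V-4\Delta$. By Corollary 4.8, the expectation is at most

$$4\int_0^\infty\min\{1,\Lambda\epsilon/\Delta^2\}\,d\Delta=8\sqrt{\Lambda\epsilon}.\qquad∎$$

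For $1\le\eta\le T$, define

$$D_t\triangleq\max\Big\{0,\ V-\sup_{\mathbf x}\big[L_t(\mathbf x)+\eta w_t(\mathbf x)^2\big]\Big\}.$$

On $\mathcal E_0\cap\{D_t>0\}$, every $\mathbf x$ satisfies

$$\eta\,w_t(\mathbf x)^2\le V-L_t(\mathbf x)\le3K.\tag{C.1}$$

**Lemma C.2.** *Let $\Delta_*\triangleq16G\Lambda^{2/3}\eta^{-1/3}$. For $\Delta_*\le\Delta\le1/4$,*

$$\Pr(\mathcal E_0\cap\{D_t>4\Delta\})\le(\Delta_*/\Delta)^{3/2}.$$

*Proof.* Define the scales

$$\Delta_j\triangleq4^j\Delta,\qquad\epsilon_j\triangleq48\sqrt{G\Delta_j/\eta},\qquad j=0,\dots,J,$$

where $J\ge0$ is the first index with $\Delta_J\ge K/8$. Then $\Delta_j\le K/2$ and $\epsilon_j\ge\eta^{-2/3}\ge1/T$. Also,

$$G\Lambda\epsilon_j/\Delta_j^2=\tfrac34\,8^{-j}(\Delta_*/\Delta)^{3/2}.\tag{C.2}$$

In particular $\epsilon_0\le\Delta_0$, and hence $\epsilon_j\le\Delta_j$ for all $j$.

By Corollary 4.8 and (C.2), the probability that $\mathcal E_0$ holds and some pair $(\Delta_j,\epsilon_j)$ is not $\Gamma_*$-stable is at most $(\Delta_*/\Delta)^{3/2}$. So suppose that $\mathcal E_0$ holds, $D_t>0$, and every pair is stable, at a level $v_j\in[V-2\Delta_j,V-\Delta_j]$. It suffices to show that $D_t\le4\Delta$.

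Put $\mathcal A_j\triangleq\mathcal A(v_j,\Delta_j,0)\neq\emptyset$ and $\mathcal R_j\triangleq\mathcal A(v_j,\Delta_j,\epsilon_j)\subseteq\mathcal A_j$. Since $v_{j-1}\ge V-\Delta_j/2\ge v_j$ and $\Delta_{j-1}\le\Delta_j$, we have $\mathcal A_{j-1}\subseteq\mathcal A_j$. We prove by downward induction that

$$w_t\le\epsilon_j/3\quad\text{on }\mathcal A_j.$$

For $j=J$, (C.1) gives $w_t\le\sqrt{3K/\eta}\le\epsilon_J/3$ everywhere. Suppose the claim holds for $j$.

1. Lemma 4.6 gives $L_t\ge v_j-\Delta_j-\epsilon_j\ge V-4\Delta_j$ on $\mathcal R_j$.
2. Then (C.1) gives $w_t\le2\sqrt{\Delta_j/\eta}$ on $\mathcal R_j$.
3. Lemma 4.10 gives $w_t\le8\sqrt{G\Delta_j/\eta}=\epsilon_j/6$ on $\mathcal A_j$.

For $j\ge1$, we have $\epsilon_j/6=\epsilon_{j-1}/3$ and $\mathcal A_{j-1}\subseteq\mathcal A_j$, which completes the induction.

At $j=0$, the set $\mathcal R_0$ is nonempty by Lemma 4.10. So item 1 gives $\sup L_t\ge V-4\Delta$, and therefore $D_t\le4\Delta$. ∎

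**Main proof of Theorem 4.11.** On $\mathcal E_0$, Lemma 4.4 and the choice of $\mathbf x_t$ give

$$r(\mathbf x_t)\le\min\{1,D_t\}+\eta w_t(\mathbf x_t)^2+1/T.$$

By the choice of $(h_t,\mathbf z_t)$ and (3.1),

$$\sum_{t=1}^Tw_t(\mathbf x_t)^2\le K^2(C_1\gamma_T+1)\le K^2G.\tag{C.3}$$

We bound $\mathbb E[\mathbf 1_{\mathcal E_0}\min\{1,D_t\}]$ in two ways. By Lemma C.2, it is at most

$$4\int_0^\infty\min\{1,(\Delta_*/\Delta)^{3/2}\}\,d\Delta=12\Delta_*.$$

Alternatively, take $\epsilon=3\sqrt{3K/\eta}$ in Lemma C.1. By (C.1), $\mathcal E_0\cap\{D_t>0\}\subseteq\mathcal E_1$, and on this event $D_t\le V-\sup L_t$. This gives the bound $19\Lambda^{1/2}(K/\eta)^{1/4}$.

Sum over $t$. The complement of $\mathcal E$ contributes at most $1$, and the regret is zero when $V=-\infty$. ∎

**Main proof of Theorem 4.12.** With $\eta=\infty$, we have $w_t(\mathbf x_t)=\max w_t$, which is nonincreasing in $t$. So (C.3) gives $\max w_T\le K\sqrt{G/T}$. Apply Lemma C.1 with $\epsilon=3K\sqrt{G/T}$, and then Lemma 4.4. The approximate maximization and the complement of $\mathcal E$ each add at most $1/T$. ∎

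### C.6 Proof of Theorem 5.1

**Step 1: an open set of problems.** Choose smooth functions $b_1,b_2\ge0$ on $[-1,1]$ such that:

- $b_1=0$ on $[-3/4,1]$ and $b_1(-1)=20$;
- $b_2=0$ on $[-1/2,1]$ and $b_2=10$ on $[-1,-3/4]$.

Fix one $c\in\mathcal C_{\rm lo}$, and take the reference functions

$$c^0=x_1-16|\mathbf z|^2+b_1(z_1),\qquad f^0=z_1,\qquad F^0=-x_1-z_1-b_2(z_1).$$

All other constraints have reference function $1$. Call a problem $\delta$-close if each function differs from its reference by at most $\delta$ in value, gradient norm and Hessian operator norm. Fix a $\delta$-close problem with $\delta=1/100$. The other constraints then hold everywhere, and $\mathbf z=-\mathbf e_1$ is always feasible.

Let $\mathcal Z^\circ\triangleq\{\mathbf z\in\mathcal Z\mid z_1\ge-3/4\}$. On this set $c(\mathbf x,\cdot)$ is strongly concave. Let $m(\mathbf x)\le1+\delta$ be its maximum there and $\zeta(\mathbf x)$ its maximizer. Comparing with $\mathbf z=0$ gives $|\zeta|\le\delta/16$, so $\zeta$ is an interior point. Hence, on $\mathcal Z^\circ$,

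$$m-17|\mathbf z-\zeta|^2\le c(\mathbf x,\mathbf z)\le m-15|\mathbf z-\zeta|^2.\tag{C.4}$$

Feasible points of $\mathcal Z^\circ$ have $|\mathbf z|\le1/3$. The lower level strictly prefers them to all points outside $\mathcal Z^\circ$.

**Step 2: the regret.** We claim that under any tie-breaking rule,

$$r(\mathbf x)=1\ \text{ if }m(\mathbf x)<0,\qquad r(\mathbf x)\ge\tfrac15\sqrt{m(\mathbf x)}\ \text{ if }m(\mathbf x)\ge0.\tag{C.5}$$

At $x_1=1$ we have $m>0$, so $V\ge-2$. If $m(\mathbf x)<0$, every response lies outside $\mathcal Z^\circ$ and has $F\le-7$. This proves the first case.

Now let $m=m(\mathbf x)\ge0$ and $\mathbf z^*\in\mathcal P(\mathbf x)$. By (C.4), the point $\zeta+\sqrt{m/17}\,\mathbf e_1$ is feasible and $|\mathbf z^*-\zeta|\le\sqrt{m/15}$. So

$$f(\mathbf x,\mathbf z^*)-f(\mathbf x,\zeta)\ge(1-\delta)\sqrt{m/17}.$$

The function $F+f$ is $2\delta$-Lipschitz in $\mathbf z$ on $\{|\mathbf z|\le1/3\}$. Therefore

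$$F(\mathbf x,\mathbf z^*)\le F(\mathbf x,\zeta)-(1-\delta)\sqrt{m/17}+2\delta\sqrt{m/15}\le F(\mathbf x,\zeta)-\tfrac15\sqrt m.$$

It remains to show that $V\ge F(\mathbf x,\zeta(\mathbf x))$. The function $m$ is continuous and is negative when $x_1=-1$. So $m(\mathbf x')=0$ for some $\mathbf x'=\mathbf x-u\mathbf e_1\in\mathcal X$ with $u\ge0$. The unique response to $\mathbf x'$ is $\zeta(\mathbf x')$. Strong concavity and the bound on mixed derivatives give $|\zeta(\mathbf x')-\zeta(\mathbf x)|\le\delta u/31$. Hence

$$V\ge F(\mathbf x',\zeta(\mathbf x'))\ge F(\mathbf x,\zeta(\mathbf x))+(1-\delta)u-(1+\delta)\delta u/31\ge F(\mathbf x,\zeta(\mathbf x)).$$

This proves (C.5).

**Step 3: positive probability.** The paths are $C^2$ (Da Costa et al., 2023). Each RKHS is dense in $C^2$ of the cube: the Matérn RKHS contains all polynomials, and the SE RKHS contains all polynomials times a fixed Gaussian. By (G3), each GP has full support in $C^2$.

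Let $g\triangleq k_c(0,\cdot)$, so that $0<g_{\min}\le g\le1$. Write $c=c^\perp+\xi g$, where $\xi=c(0)\sim\mathcal N(0,1)$ is independent of $c^\perp$. The map $c\mapsto c^\perp$ is continuous, and it fixes $c^0$ because $c^0(0)=0$.

So with some probability $p_0>0$, $c^\perp$ and all the other functions are $\delta/2$-close to their references. Condition on such values of these functions. There is a constant $\xi_0\in(0,1]$, depending only on $g$, such that the problem is $\delta$-close for all $\xi\in[0,2\xi_0]$.

**Step 4: two indistinguishable problems.** Let $\tau\triangleq\min\{\xi_0,\sigma\}/\sqrt t$ and $\xi\in[0,\xi_0]$. For every $\mathbf x$, we have $m_{\xi+\tau}(\mathbf x)\ge m_\xi(\mathbf x)+g_{\min}\tau$. By (C.5),

$$r_\xi(\mathbf x)+r_{\xi+\tau}(\mathbf x)\ge\tfrac15\sqrt{g_{\min}\tau}.$$

By the chain rule, the Kullback–Leibler divergence between the two laws of the history is at most $t\tau^2/(2\sigma^2)\le1/2$. Their total variation is therefore at most $1/2$, and

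$$\mathbb E_\xi\,r_\xi(\hat{\mathbf x})+\mathbb E_{\xi+\tau}\,r_{\xi+\tau}(\hat{\mathbf x})\ge\tfrac1{10}\sqrt{g_{\min}\tau}.$$

Integrate over $\xi\in[0,\xi_0]$. The standard normal density exceeds $1/20$ on $[0,2]$, so

$$\mathbb E\,r(\hat{\mathbf x})\ge p_0\xi_0\sqrt{g_{\min}\tau}/400,$$

which is a positive constant times $t^{-1/4}$. ∎

### C.7 Proof of Theorem 6.1

Let $\epsilon\triangleq3K\sqrt{G/T}=T^{-1/2+o(1)}$ and $\Delta\triangleq\epsilon^{1/3}$. Take $T$ large enough that $\Delta\le1$. As in the proof of Theorem 4.12, $\max w_T\le\epsilon/3$. Write $\mathcal C_{\rm up}=\{C^{(1)},\dots,C^{(q)}\}$, and let $[u]$ denote $u$ clipped to $[-2K,K]$.

**Step 1: tightening the upper-level constraints.** Let $V_\Delta\le V$ be the optimal value under the constraints $C^{(i)}\ge2\Delta$. Let $g\ge1/2$ be the approximation of $1$ from Appendix B.1. After adding $4\Delta g$ to each $C^{(i)}$, the tightened value is at least the original $V$. By (G1),

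$$\mathbb E\big([V]-[V_\Delta]\big)\le6K\sqrt q\,B\Delta.\tag{C.6}$$

**Step 2: separating good responses from bad ones.** Fix $v\in[-2K,K]$. Put $y_0\triangleq F-v$ and $y_i\triangleq C^{(i)}-\Delta$ for $i\ge1$.

Each upper-level function is a series $\sum_\alpha\xi_\alpha e_\alpha$ in the basis (B.1), with independent standard normal coefficients. With probability $1-O(1/T)$, all upper-level functions are bounded by $K$ and all their coefficients satisfy $|\xi_\alpha|\le2^{|\alpha|}O(\sqrt{\log T})$. Condition on such upper-level functions.

Let $\lambda\triangleq(2q+2)^{-1/2}$. Consider the vectors $\mathbf b=(b_0,\dots,b_q)$ with entries in $\{\Delta(1+\lambda)^j\}_{j\ge0}\cap[\Delta,3K]$. There are polylogarithmically many. Define

$$\phi_{\mathbf b}\triangleq\frac34-\sum_{i=0}^q(y_i/b_i-1)^2.$$

Wherever some $y_i<0$, we have $\phi_{\mathbf b}\le-1/4$ for all $\mathbf b$. On the other hand, if $V_\Delta>v+\Delta$, some pair with $\mathbf z\in\mathcal P(\mathbf x)$ has all $y_i\in[\Delta,3K]$. Rounding each $y_i$ down to the grid gives a $\mathbf b$ with $\phi_{\mathbf b}(\mathbf x,\mathbf z)\ge1/4$.

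**Step 3: approximation in the RKHS.** Say that a power series has type $(M,\rho)$ if its coefficient of $\mathbf w^\alpha$ is at most $M\rho^{|\alpha|}/\sqrt{\alpha!}$ in absolute value. Since $\binom\alpha{\alpha'}^{1/2}\le\binom\alpha{\alpha'}$, the binomial theorem shows that a product of types $(M,\rho)$ and $(M',\rho')$ has type $(MM',\rho+\rho')$.

The functions $e^{\pm|\mathbf w|^2/2}$ have type $(1,1)$. So each $y_i$ has type $(\tilde O(1),3)$, and $e^{|\mathbf w|^2/2}\phi_{\mathbf b}$ has type $(M,7)$ with $M=\tilde O(\Delta^{-2})$.

Truncate this series at total degree $N\triangleq\lceil4\log T/\log\log T\rceil$, multiply by $e^{-|\mathbf w|^2/2}$, and call the result $g_{\mathbf b}$. Since $\sqrt{N!}=T^{2+o(1)}$, for large $T$ we have

$$\|g_{\mathbf b}-\phi_{\mathbf b}\|_\infty\le M\sum_{j>N}\frac{(7\varrho d)^j}{\sqrt{j!}}\le\frac18,\qquad\|g_{\mathbf b}\|_{\mathcal H}\le M\,7^N(N+1)^{d/2}=\Delta^{-2}T^{o(1)}.$$

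These bounds are uniform in $v$ and $\mathbf b$.

**Step 4: gaining a margin.** Let $E_{\mathbf b}$ be the event that $g_{\mathbf b}(\mathbf x,\mathbf z)\ge1/8$ for some $\mathbf x$ and $\mathbf z\in\mathcal P(\mathbf x)$. Let $H_v$ be the event that some pair $(\mathbf x,\mathbf z)$ satisfies both of the following:

- $c(\mathbf x,\mathbf z)\ge\epsilon$ for all $c\in\mathcal C_{\rm lo}$.
- Every $\mathbf z'$ with $\min_iy_i(\mathbf x,\mathbf z')<0$ has $f(\mathbf x,\mathbf z')\le f(\mathbf x,\mathbf z)-\epsilon$, or has $c(\mathbf x,\mathbf z')\le-\epsilon$ for some $c\in\mathcal C_{\rm lo}$.

At every such $\mathbf z'$ we have $g_{\mathbf b}\le-1/8$. So for any $s\ge8\epsilon$, adding $sg_{\mathbf b}$ to all lower-level functions maps $E_{\mathbf b}$ into $H_v$. On each line in this direction, the parameters $s$ for which $E_{\mathbf b}\setminus H_v$ occurs therefore form a set of diameter at most $8\epsilon$.

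The function $g_{\mathbf b}$ depends only on the upper-level functions. By (G2), the conditional probability of $E_{\mathbf b}\setminus H_v$ is at most $8\epsilon\sqrt n\|g_{\mathbf b}\|_{\mathcal H}$. A union bound over $\mathbf b$ gives

$$\Pr(V_\Delta>v+\Delta\text{ and }H_v\text{ fails})\le\epsilon\Delta^{-2}T^{o(1)}+O(1/T)=\Delta\,T^{o(1)}.\tag{C.7}$$

**Step 5: the regret.** On $\mathcal E\cap H_v$, the argument of Lemma 4.6 shows that $\mathcal S^-_T(\mathbf x)\ne\emptyset$ and that all $y_i\ge0$ on $\mathcal Q_T(\mathbf x)$. There, each upper-level constraint has lower confidence bound at least $\Delta-\epsilon/3\ge0$. Hence $\sup L_T\ge v-\epsilon$.

So on $\mathcal E$, the event in (C.7) occurs for every $v$ with $\sup L_T+\epsilon<v<[V_\Delta]-\Delta$. All such $v$ lie in $[-2K,K]$. Integrating (C.7) over this interval gives

$$\mathbb E\big[\mathbf 1_{\mathcal E}\max\{0,[V_\Delta]-\sup L_T\}\big]\le\Delta\,T^{o(1)}.$$

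On $\mathcal E_0$ we have $V=[V]$. Combining this bound with (C.6) and Lemma 4.4 gives

$$\mathbb E\,r(\hat{\mathbf x}_T)\le\Delta\,T^{o(1)}=T^{-1/6+o(1)}.$$

Finally, exploring for $T_0$ steps and then committing costs at most $T_0+T\cdot T_0^{-1/6+o(1)}$. Take $T_0=\lceil T^{6/7}\rceil$. ∎
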